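# Exact rates for sparse least squares aggregation with a data-independent penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bounded regression, the empirical star algorithm combines two of $d$ reference functions and has excess risk $O(L)$ with probability $1-\varepsilon$, where $L=\log(d/\varepsilon)/n$. It works in two stages. This note determines what one stage can do, when it minimizes over linear combinations the empirical risk plus an arbitrary data-independent penalty. Let $L\le1$, $\varepsilon\le\min(1/d,10^{-4})$ and $2\le k<d$. With at most $k$ nonzero weights, the best worst-case excess risk is $L^{1-1/(3\cdot2^{k-1})}$, up to absolute constants. So two weights give $L^{5/6}$, and the rate $L$ is reached at $k=\log_2\log(1/L)+O(1)$. For minimization over a fixed set without a penalty, the best exponent is $2k/(2k+1)$ for each fixed $k$. For minimization over all segments between reference functions, the exponent is $2/3$.

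## 1. Context

Consider an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from an unknown distribution $P$ on $\mathcal X\times[-1,1]$, and measurable reference functions $g_1,\dots,g_d:\mathcal X\to[-1,1]$. For $\theta\in\mathbb R^d$, put $g_\theta=\sum_j\theta_jg_j$ and

$$R(\theta)=\mathbb E[Y-g_\theta(X)]^2,\qquad r(\theta)=\frac1n\sum_{i=1}^n[Y_i-g_\theta(X_i)]^2 .$$

Write $e_1,\dots,e_d$ for the canonical basis, and $e_*$ for a basis vector of smallest risk. Model selection aggregation asks for an estimator satisfying, with probability at least $1-\varepsilon$,

$$R(\hat\theta)-R(e_*)\le CL,\qquad L=\frac{\log(d/\varepsilon)}n. \tag{1.1}$$

Audibert's empirical star algorithm [1, 2] achieves this with $C=600$ and two nonzero weights. It first finds the reference function of smallest empirical risk, then minimizes $r$ over the segments issued from that function. We ask whether the first stage can be removed, by searching all segments, by searching a better fixed set, or by adding a well-chosen penalty.

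Estimators that select one reference function cannot beat the rate $\sqrt{(\log d)/n}$ [7]. Minimizing $r$ over the convex hull is also suboptimal [8]. The closest work to ours is that of Gaïffas and Lecué [5]. They give an explicit lower bound for penalized selection of one function. They also show that searching all segments gives the rate $(\log d)/n$ *after a data-dependent preselection*.

The oracle inequalities of [3] for sparsity penalties have a leading constant larger than one, so they do not give (1.1). The $Q$-aggregation procedure [4, 9] is an optimal penalized least squares method, but its penalty involves the empirical distances between the reference functions. A recent account of the known optimal procedures is in [6]. We know of no earlier lower bound that covers all data-independent penalties once two weights are allowed.

## 2. The one-stage algorithms

Throughout the note, we assume

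$$2\le k<d,\qquad 0<\varepsilon\le10^{-4},\qquad L\le1,$$

and we put $\tau=\log(1/\varepsilon)/n$. Note that $\tau\le L$, and that $L\le2\tau$ when $\varepsilon\le1/d$.

A *penalty* is a function $\operatorname{pen}:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is not identically infinite. It may depend on $n,d,k,\varepsilon$ and on the reference functions, but not on the sample or on $P$. A *penalized estimator* is a measurable function of the sample such that, for every sample,

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \{r(\theta)+\operatorname{pen}(\theta)\}. \tag{2.1}$$

We assume no convexity, symmetry or sign condition. Minimizing $r$ over a fixed set is the case where the penalty takes only the values $0$ and $+\infty$.

A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. An estimator is *$(k,\Delta)$-accurate* if, for every $P$, with probability at least $1-\varepsilon$,

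$$\hat\theta\text{ is $k$-sparse}\quad\text{and}\quad R(\hat\theta)-R(e_*)\le\Delta .$$

The star algorithm is thus $(2,600L)$-accurate. All our lower bounds use the same reference functions, namely the *coordinate functions* $g_j(x)=x_j$ on $\mathcal X=[-1,1]^d$.

Here is the penalty that will turn out to be best. Let $T_1=\{e_1,\dots,e_d\}$ and

$$T_{m+1}=\{(\theta+e_j)/2:\ \theta\in T_m,\ 1\le j\le d\},\qquad 1\le m<k .$$

Enlarge the last set $T_k$ by adding all vectors $e_j+L^{1/3}(e_l-e_j)$. Put

$$K_m=L^{-2^{m-k}/3},\qquad p_1=0,\qquad p_m=4608\cdot2^mK_mL\quad(2\le m\le k),$$

and define

$$\operatorname{pen}(\theta)=\min\{p_m:\theta\in T_m\}, \tag{2.2}$$

with $\min\emptyset=+\infty$. Since $K_{m+1}=K_m^2$, this penalty grows doubly exponentially with the level $m$.

## 3. The main result

**Theorem 1** *Let $\gamma_k=1/(3\cdot2^{k-1})$.*

*(a) For any reference functions, any penalized estimator with penalty (2.2) is $(k,\,4608\,L^{1-\gamma_k})$-accurate.*

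*(b) For the coordinate functions, no penalized estimator is $(k,\,2^{-17}\tau^{1-\gamma_k})$-accurate.*

For $\varepsilon\le1/d$, the two bounds match up to an absolute constant. In particular, a one-stage method as sparse as the star algorithm has best rate $L^{5/6}$. Solving for $k$ gives the number of weights that the optimal rate requires.

**Corollary 2** *If $2^k\ge\log(1/L)$, the estimator of Theorem 1(a) satisfies (1.1) with $C=9216$. Conversely, let $\varepsilon\le1/d$ and $C\ge1$. If a penalized estimator is $(k,CL)$-accurate for the coordinate functions, then*

$$2^k\ge\frac{2\log(1/L)}{3\log(2^{18}C)} .$$

Section 6 treats minimization without a penalty, and values of $\varepsilon$ larger than $1/d$.

## 4. An intermediate result on near ties

In this section, we take the coordinate functions and a $(k,\Delta)$-accurate penalized estimator, with $0<\Delta\le1/4$. Put $\kappa=2^{-13}\tau$.

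When $P$ is the point mass at $(0,0)$, the estimator returns a $k$-sparse minimizer $\theta^\circ$ of the penalty. After subtracting a constant, we may assume that $\operatorname{pen}\ge\operatorname{pen}(\theta^\circ)=0$.

The next theorem says that a vector with a small penalty forces the existence of another, with one more significant coordinate and a penalty that is still controlled.

**Theorem 3** *Let $m\ge1$, $0<s\le1$ and $q>0$ satisfy*

$$mq^3\kappa\le s^2. \tag{4.1}$$

*Let $\theta$ be $k$-sparse, with $m$ coordinates of absolute value at least $s$, and with $\max(\operatorname{pen}(\theta),\Delta)\le q\kappa$. Then there are a number $b$ and a $k$-sparse vector $w$ such that*

$$\frac{12}q\le b\le\frac14,\qquad \operatorname{pen}(w)\le bq^2\kappa,$$

*and $w$ has $m+1$ coordinates of absolute value at least $bs/2$.*

The proof creates a near tie between $\theta$ and a reference function, a device that goes back to the lower bounds for nonconvex classes in [10]. We add noiseless observations, which keep the estimator close to the line through these two points.

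*Proof.* We use a standard lower bound on binomial tails, and recall its proof.

**Lemma 4** *For $0\le\lambda\le1/2$, the average of $N$ independent uniform signs is at least $\lambda$ with probability at least $e^{-N\lambda^2}/144$.*

Indeed, let $A$ be this event. Let $Q$ make the signs independent with mean $\lambda$, and let $U$ be their sum minus $N\lambda$. The fourth central moment of one sign under $Q$ is $(1-\lambda^2)(1+3\lambda^2)\le3(1-\lambda^2)^2$, so $\mathbb E_QU^4\le3(\mathbb E_QU^2)^2$. Hölder's inequality gives $(\mathbb E_Q|U|)^2\ge\mathbb E_QU^2/3$. Hence $Q(A)\ge(\mathbb E_QU_+)^2/\mathbb E_QU^2\ge1/12$. Finally, the Cauchy–Schwarz inequality gives $Q(A)^2\le\mathbb P(A)(1+\lambda^2)^N$, which proves the lemma.

Let $S$ be a set of $m$ indices with $|\theta_i|\ge s$. Since $k<d$, there is an index $j$ with $\theta_j=0$. Put

$$p=q\kappa,\qquad\eta=\frac{q\sqrt\tau}{128},\qquad u=\frac{16}q,\qquad M_i=\max(1,|\theta_i|).$$

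Then $\eta^2u=8p$ and $\eta u=\sqrt\tau/8$. By (4.1), $\eta^2=q^2\kappa/2\le\kappa^{1/3}/2$, so $\eta\le1/4$. The following therefore defines a distribution $P$ on $[-1,1]^d\times[-1,1]$.

- With probability $1/2$, take $X=\eta e_j$ and $Y=\eta(\frac12+u)-\xi/2$, where $\xi$ is a uniform sign.
- For each $i\in S$, with probability $1/(2m)$, take $X=(e_i+\theta_ie_j)/M_i$ and $Y=\theta_i/M_i$.

Both $\theta$ and $e_j$ fit the observations of the second kind exactly.

Let $n_0$ be the number of observations of the first kind. Consider the event that $n_0\ge n/2$ and that their signs $\xi$ have average at least $\sqrt\tau/2$. By Lemma 4, its probability is at least $\varepsilon^{1/4}/288>\varepsilon$. It thus contains a sample on which the estimator is $k$-sparse and has excess risk at most $\Delta$. Fix such a sample, call the output $w$, and put

$$a=1-w_j,\qquad b=a(1-a),\qquad\delta_i=\frac{w_i-a\theta_i}{M_i}.$$

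We first use the bound on the risk. A direct computation gives

$$R(w)-R(e_j)=\frac{\eta^2}2(2ua-b)+\frac1{2m}\sum_{i\in S}\delta_i^2\le p. \tag{4.2}$$

Hence $2ua-b\le u/4$. This excludes $a\ge1$, so $w_j>0$.

We next use the minimality in (2.1). The outputs of the first kind have average $\bar Y\le\eta(\frac12-u)$, so

$$r(w)-r(\theta)\ge\frac{n_0}n\,\eta w_j(\eta w_j-2\bar Y)\ge\frac{n_0}n\,\eta^2[2u(1-a)-b].$$

Comparing $w$ with $\theta$ in (2.1) yields

$$\operatorname{pen}(w)+\frac{n_0}n\,\eta^2[2u(1-a)-b]\le p. \tag{4.3}$$

As $\operatorname{pen}(w)\ge0$ and $n_0\ge n/2$, we obtain $2u(1-a)-b\le u/4$.

Adding the two inequalities gives $b\ge3u/4=12/q$. In particular $0<a<1$, $b\le1/4$ and $p\le\eta^2b/6$. Returning to (4.3) and (4.2), we find

$$\operatorname{pen}(w)\le2\eta^2b=bq^2\kappa,\qquad \delta_i^2\le2m\eta^2b=mbq^2\kappa\le\frac{bs^2}q\le\frac{b^2s^2}{12}.$$

For $i\in S$, we have $M_is\le|\theta_i|$ and $|\delta_i|\le as/2$. Therefore $|w_i|\ge a|\theta_i|/2\ge bs/2$. The additional coordinate is $w_j=1-a\ge b$. □

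To iterate Theorem 3, we need a starting vector.

**Lemma 5** *For each index $i$, there is a $k$-sparse $\theta$ with $|\theta_i|\ge1/2$ and $\operatorname{pen}(\theta)\le9\Delta$.*

*Proof.* If $|\theta^\circ_i|\ge1/2$, take $\theta^\circ$. Otherwise let $P$ be the point mass at $(2\sqrt\Delta\,e_i,\,2\sqrt\Delta)$, and let $\theta$ be the output. Accuracy shows that $\theta$ is $k$-sparse and that $4\Delta(\theta_i-1)^2\le\Delta$. Comparison with $\theta^\circ$ gives $\operatorname{pen}(\theta)\le4\Delta(\theta_i^\circ-1)^2\le9\Delta$. □

## 5. Proof of the main result

### 5.1. The lower bound

Suppose that a penalized estimator is $(k,\Delta)$-accurate with $\Delta=2^{-17}\tau^{1-\gamma_k}$. Put $q_1=\tau^{-\gamma_k}\ge1$ and $s_1=1/2$, so that $9\Delta\le q_1\kappa$.

Starting from the vector of Lemma 5, we apply Theorem 3 for $m=1,\dots,k$, with parameters $(q_m,s_m)$. If step $m$ returns the number $b_m$, we set

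$$q_{m+1}=b_mq_m^2\ge q_m,\qquad s_{m+1}=b_ms_m/2 .$$

It remains to check (4.1) at each step. Let $t_m=3\cdot2^{k-m}$ and $I_m=q_m^{t_m}/s_m^2$. Then $I_1=4/\tau$ and

$$I_{m+1}=4\,b_m^{\,t_{m+1}-2}\,I_m. \tag{5.1}$$

Since $b_m\le1/4$, the factor in (5.1) is at most $1/64$ when $m+1<k$, and at most $1$ when $m+1=k$. Hence $mI_m\le8/\tau$ for all $m\le k$. As $q_m\ge1$ and $t_m\ge3$, this gives $mq_m^3\kappa/s_m^2\le8\kappa/\tau\le1$.

All $k$ steps can thus be carried out. The last one produces a $k$-sparse vector with $k+1$ nonzero coordinates, which is absurd.

### 5.2. The upper bound

Write

$$E(\theta)=R(\theta)-R(e_*),\qquad\hat E(\theta)=r(\theta)-r(e_*),\qquad\hat V(\theta)=\frac1n\sum_{i=1}^n(g_\theta-g_{e_*})^2(X_i).$$

The function $\Lambda=\hat E-\hat V$ is affine and vanishes at $e_*$. For $\alpha\ge0$, it follows that

$$\hat E\big(e_*+\alpha(e_l-e_*)\big)\le\alpha\Lambda(e_l)+4\alpha^2. \tag{5.2}$$

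For $\theta$ in the simplex, averaging (5.2) with the weights $\theta_l$ gives

$$\min_l\hat E\big(e_*+\alpha(e_l-e_*)\big)\le\alpha[\hat E(\theta)-\hat V(\theta)]+4\alpha^2. \tag{5.3}$$

As in the offset analysis of the star algorithm [11], a negative multiple of $\hat V$ will absorb the fluctuations.

**Lemma 6** *Fix $\theta$ in the simplex, $0<a\le1$ and $x>0$. With probability at least $1-e^{-nx}$,*

$$E(\theta)\le\hat E(\theta)+a\hat V(\theta)+20x/a .$$

*Proof.* We use Bernstein's inequality in the form of [2, Lemma 3]: if $W\le B$ with $B\ge0$, then with probability at least $1-e^{-nx}$, the average of $n$ independent copies of $W$ is at most $\mathbb EW+\sqrt{2x\mathbb EW^2}+Bx/3$.

Let $h=g_\theta(X)-g_{e_*}(X)$ and $W=[Y-g_{e_*}(X)]^2-[Y-g_\theta(X)]^2-ah^2$. Then $W\le4$ and $|W|\le6|h|$. With the stated probability,

$$E(\theta)+a\mathbb Eh^2-\hat E(\theta)-a\hat V(\theta)\le\sqrt{72x\,\mathbb Eh^2}+\frac{4x}3\le a\mathbb Eh^2+\frac{20x}a.\qquad□$$

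Put $\alpha=L^{1/3}$.Apply Lemma 6 to every element of $T_m$, with $x=2^mL$ and

$$a=a_m=\frac1{96K_m}\quad(m<k),\qquad a=a_k=\frac\alpha2 .$$

We have $|T_m|\le2d^m$, $e^{-nx}\le\varepsilon d^{-2m}$ and $d\ge3$. The total failure probability is therefore at most $\sum_{m\ge1}2\varepsilon d^{-m}\le\varepsilon$. We work on the event where all these inequalities hold.

Let $m$ be the smallest index with $\hat\theta\in T_m$. The vector $\hat\theta$ is $k$-sparse. Below, $E$, $\hat E$ and $\hat V$ are evaluated at $\hat\theta$. Comparison with $e_*$ gives

$$\hat E\le-p_m. \tag{5.4}$$

**First case: $m<k$.** The vector $(\hat\theta+e_*)/2$ has penalty at most $p_{m+1}$, and its empirical excess risk is $\hat E/2-\hat V/4$. Hence $\hat E+\hat V/2\le2p_{m+1}$. We combine this inequality and (5.4) with weights $2a_m$ and $1-2a_m\ge1/2$, and get

$$E\le4a_mp_{m+1}-\frac{p_m}2+\frac{20\cdot2^mL}{a_m}=2304\cdot2^mK_mL-\frac{p_m}2 .$$

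The right side is zero for $m\ge2$. For $m=1$, it equals $4608L^{1-\gamma_k}$.

**Second case: $m=k$.** The vectors on the left of (5.3) have penalty at most $p_k=\operatorname{pen}(\hat\theta)$. Since $\hat E\le0$, we obtain $\hat E+\alpha\hat V\le4\alpha^2$. Averaging with (5.4) gives

$$E\le2\alpha^2-\frac{p_k}2+\frac{40\cdot2^kL}\alpha=(2-2264\cdot2^k)L^{2/3}<0 .$$

This completes the proof of Theorem 1.

## 6. Extensions

### 6.1. Minimization without a penalty

If the star is replaced by a fixed set $\Theta\subset\mathbb R^d$ and no penalty is added, the exponent approaches $1$ much more slowly.

**Theorem 7** *The upper bounds below hold for any reference functions, and the lower bounds hold for the coordinate functions.*

*(a) There is a finite set $\Theta$, depending only on $n,d,k,\varepsilon$, over which any empirical risk minimizer is $(k,\,1000kL^{2k/(2k+1)})$-accurate. For no fixed set $\Theta$ is an empirical risk minimizer $(k,\,2^{-13}\tau^{2k/(2k+1)})$-accurate.*

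*(b) Any empirical risk minimizer over $\bigcup_{j,l}[e_j,e_l]$ is $(2,\,900L^{2/3})$-accurate. If $\Theta$ contains all averages of $k$ distinct basis vectors, then no empirical risk minimizer over $\Theta$ is $(k,\,2^{-13}\tau^{2/3}/k)$-accurate.*

The last assertion covers the union of all segments, and best subset least squares with $k$ functions. For two weights and $\varepsilon\le1/d$, the worst-case rates are as follows.

| Method | Excess risk |
|---|---|
| All segments | $\asymp L^{2/3}$ |
| Best fixed set | $\asymp L^{4/5}$ |
| Best data-independent penalty | $\asymp L^{5/6}$ |
| Empirical star [2] | $O(L)$ |

*Proof of the lower bounds.* Every finite penalty is now zero, so Theorem 3 can be iterated without increasing $q$.

For (a), take $q=\tau^{-1/(2k+1)}$ and $\Delta=q\kappa$, and start from Lemma 5. At step $m\le k$, we have $s_m\ge\frac12(6/q)^{m-1}$. Hence

$$mq^3\kappa/s_m^2\le4m\,36^{1-m}q^{2m+1}\kappa\le1 ,$$

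and $k$ steps again give a contradiction. For (b), apply Theorem 3 once to $(e_1+\dots+e_k)/k$, with $m=k$, $s=1/k$ and $q=\tau^{-1/3}/k$. □

*Proof of the upper bound in (a).* Put $\alpha=L^{1/(2k+1)}/4$, $Z=\sum_{i=1}^k\alpha^{i-1}$ and $\beta=\alpha^k/Z$. Let $\Theta$ consist of all vectors

$$\theta(j_1,\dots,j_k)=\frac1Z\sum_{i=1}^k\alpha^{i-1}e_{j_i}\qquad\text{and}\qquad(1-\beta)e_j+\beta e_l ,$$

where indices may be repeated. For every $\theta\in\Theta$, there are $l$, $a\in[\alpha/2,\alpha]$ and $b\in[0,\beta]$ such that

$$e_*+a(\theta-e_*)-b(e_l-e_*)\in\Theta. \tag{6.1}$$

For a vector of the first form, take $\theta(*,j_1,\dots,j_{k-1})$, with $l=j_k$, $a=\alpha$ and $b=\beta$. For one of the second form, take $\theta(*,j,\dots,j)$, with $a=(\alpha-\beta)/(1-\beta)$ and $b=a\beta$.

Compare $\hat\theta$ with its associated vector (6.1), and with $e_*+\beta(e_l-e_*)$. This gives

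$$\hat E\le a(\hat E-\hat V)-b\Lambda(e_l)+2a^2\hat V+8b^2,\qquad \hat E\le\beta\Lambda(e_l)+4\beta^2 .$$

Adding $b/\beta$ times the second inequality to the first eliminates $\Lambda(e_l)$:

$$(1+b/\beta-a)\hat E+a(1-2a)\hat V\le12\beta^2 .$$

Since $e_*\in\Theta$, we have $\hat E\le0$, and thus $\hat E+\alpha\hat V/8\le6\beta^2$. Apply Lemma 6 to the at most $2d^k$ elements of $\Theta$, with $x=(k+1)L$. With probability at least $1-\varepsilon$,

$$E\le6\alpha^{2k}+160(k+1)L/\alpha\le1000kL^{2k/(2k+1)}.\qquad□$$

*Proof of the upper bound in (b).* We use [2, Theorem 2], which states the following. If $\hat\theta$ and $\bar\theta$ minimize $r$ and $R$ on a fixed segment $[e_j,e_l]$, then with probability at least $1-3e^{-nx}$,

$$R(\hat\theta)-R(\bar\theta)\le71x,\qquad r(\bar\theta)-r(\hat\theta)\le54x .$$

Take $x=4L$ and $\alpha=L^{1/3}/2$. Apply this result to every segment, and apply Lemma 6 with $a=\alpha$ to the minimizer of $R$ on every segment. The failure probability is at most $4d^2e^{-nx}\le\varepsilon$.

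Now let $\hat\theta$ minimize $r$ over all segments, and let $\bar\theta$ minimize $R$ on a segment containing $\hat\theta$. By (5.3),

$$\hat E(\bar\theta)\le\alpha[\hat E(\bar\theta)-\hat V(\bar\theta)]+4\alpha^2+54x .$$

As $\alpha\le1/2$, this implies $\hat E(\bar\theta)+\alpha\hat V(\bar\theta)\le8\alpha^2+108x$. Therefore

$$E(\hat\theta)\le8\alpha^2+179x+20x/\alpha\le900L^{2/3}.\qquad□$$

### 6.2. Larger values of ε

When $\varepsilon>1/d$, the term $\log d$ in the lower bounds can be obtained by creating many near ties at once.

**Theorem 8** *Assume that $d\ge[\log(en)]^{2k}$. Then the three lower bounds of Theorems 1 and 7 hold with $\tau$ replaced by $L$, and with their prefactors replaced by some $c_k>0$ depending only on $k$.*

We keep the setting of Section 4. Fix an integer $N$, and put $\ell=(\log N)/n$. A *marked vector of type $(m,s,q)$* is a $k$-sparse vector $\theta$, together with a set $S$ of at least $m$ indices, such that

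$$\max(\operatorname{pen}(\theta),\Delta)\le q\ell,\qquad\min_{i\in S}|\theta_i|\ge s,\qquad\max_{i\in S}|\theta_i|\ge(2k)^{-m}.$$

The next lemma replaces Theorem 3.

**Lemma 9** *There are $N_0$ and $c\in(0,1)$, depending only on $k$, with the following property. Let $N\ge N_0$, $1\le m\le k$, $q\ge1$, $0<s\le1$ and $q^3\ell\le cs^2$. Let $\theta^1,\dots,\theta^N$ have type $(m,s,q)$, with disjoint marked sets $S_1,\dots,S_N$. Assume that each vector vanishes on the marked sets of the others, and that all vanish at some index $j$. Then, for some $b\in[1/(432q),3k]$, there is a vector of type*

$$\big(m+1,\ bs/(8k),\ 864bq^2\big)$$

*whose marked set is contained in $\{j\}\cup S_1\cup\dots\cup S_N$.*

*Proof.* Add $\theta^0=e_j$, with $S_0=\{j\}$. For $0\le l\le N$, let $i_l$ maximize $|\theta^l_i|$ over $i\in S_l$, and put $v_l=e_{i_l}/\theta^l_{i_l}$. Set

$$H=(2k)^{-m},\qquad p=q\ell,\qquad\eta=12q\sqrt\ell,\qquad\omega=\sqrt{1-4p/\eta^2}.$$

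For small $c$, we have $\eta\le H$. The following then defines a distribution on $[-1,1]^d\times[-1,1]$, where the $\sigma$'s are independent uniform signs.

- With probability $1/2$, take $X=\eta(\omega\sigma_0v_0+\sum_{l\ge1}\sigma_lv_l)$, and let $Y$ be an independent uniform sign.
- With probability $1/4$, take $X=H\sum_{l\ge0}v_l$ and $Y=H$.
- With probability $1/4$, take $X=\frac1k\sum_{l\ge0}\sum_{i\in S_l}\sigma_i(e_i-\theta_i^lv_l)$ and $Y=0$.

For $w\in\mathbb R^d$, put $a_l=\langle w,v_l\rangle$, $\rho=1-\sum_la_l$, and $\delta_i=w_i-a_l\theta^l_i$ for $i\in S_l$. Then

$$R(w)=\frac12+\frac{\eta^2}2\Big(\omega^2a_0^2+\sum_{l\ge1}a_l^2\Big)+D,\qquad D=\frac{H^2\rho^2}4+\frac1{4k^2}\sum_i\delta_i^2. \tag{6.2}$$

Each $\theta^l$ fits the last two kinds of observations exactly, and $R(\theta^l)=R(e_j)+2p$ for $l\ge1$.

Let $\xi_l$ be $1/n$ times the sum of $Y\sigma_l$ over the observations of the first kind. Given that there are $n_0\ge n/2$ such observations, the variables $n\xi_l$ are independent sums of $n_0$ uniform signs. By Lemma 4 and Hoeffding's inequality, conditionally on $n_0$,

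$$\mathbb P(\xi_l\ge\sqrt\ell/4)\ge N^{-1/4}/144,\qquad \mathbb P(|\xi_l|>2\sqrt\ell)\le2/N^2 .$$

For large $N_0$, the event

$$\xi_0\le0,\qquad\max_{l\ge1}\xi_l\ge\sqrt\ell/4,\qquad\max_{l\ge0}|\xi_l|\le2\sqrt\ell$$

thus has probability at least $1/8>\varepsilon$. Fix a sample in this event on which the output $w$ is $k$-sparse and has excess risk at most $\Delta$. For some $l^*\ge1$, we have

$$r(\theta^{l^*})-r(e_j)\le4p-\eta\sqrt\ell/2=-2p. \tag{6.3}$$

Let $b$ be the minimum over $l\ge0$ of $|1-a_l|+\sum_{l'\ne l}|a_{l'}|$, and let $l$ attain it. By (6.2) and $R(w)\le R(e_j)+p$, we have $\|a\|_2\le2$. Since $a$ is $k$-sparse, $b\le1+2\sqrt k\le3k$. On observations of the first kind, $|\langle w-\theta^l,X\rangle|\le\eta b$ and $|\langle\theta^l,X\rangle|\le\eta$. Expanding the squares gives

$$R(w)\ge R(\theta^l)-\eta^2b+D,\qquad r(w)\ge r(\theta^l)-2\eta^2b-4\eta b\sqrt\ell\ge r(\theta^l)-3\eta^2b. \tag{6.4}$$

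If $l\ge1$, the first inequality implies $\eta^2b\ge p$. If $l=0$, then (2.1) and (6.3) give $r(w)\le r(e_j)-p$, so the second implies $3\eta^2b\ge p$. In both cases $b\ge1/(432q)$.

Now compare $w$ in (2.1) with $\theta^l$ if $l\ge1$, and with $\theta^{l^*}$ if $l=0$. Together with (6.4), this yields

$$\operatorname{pen}(w)\le p+3\eta^2b\le864bq^2\ell,\qquad D\le p+\eta^2b\le4\eta^2b .$$

For small $c$, it follows that $|\rho|$ and all $|\delta_i|$ are at most

$$\frac{4\eta\sqrt b}H\le\frac{48b}H\sqrt{432q^3\ell}\le\frac{bs}{8k}.$$

In particular $\sum_la_l\ge1/2$, so the largest $|a_l|$ is at least $1/(2k)$. Moreover, $b$ is at most $|\rho|$ plus twice the sum of the other $|a_l|$. So the second largest is at least $b/(4k)$.

Mark the union of the two corresponding sets $S_l$. It has at least $m+1$ elements. On it, $|w_i|\ge bs/(4k)-bs/(8k)$, and the largest $|w_i|$ is at least $H/(2k)$. □

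*Proof of Theorem 8.* If $\tau\ge L/2$, or if $d$ is bounded in terms of $k$, the earlier bounds suffice. Assume therefore that $L\le2(\log d)/n$ and that $d$ is large. Take $N=\lfloor d^\nu\rfloor$, where $\nu\le1/(3k)$ is a small constant depending on $k$. Then $\nu L/4\le\ell\le\nu$. Below, $C_k$ denotes constants that depend on $k$ but not on $\nu$.

Consider Theorem 1(b) first. Put $q_1=(\nu/\ell)^{\gamma_k}$ and $s_1=1/2$, and suppose that the estimator is $(k,\Delta)$-accurate with $\Delta=q_1\ell/9$. We construct families $\mathcal F_m$ of vectors of a common type $(m,s_m,q_m)$, with disjoint marked sets. Lemma 5 provides $\mathcal F_1$, with marked sets $\{i\}$, $i\le d/2$.

Join two members of $\mathcal F_m$ when one does not vanish on the marked set of the other. This graph has at most $k|\mathcal F_m|$ edges. By Turán's theorem, it has an independent set of size at least $|\mathcal F_m|/(2k+1)$. Divide this set into groups of size $N$, and discard the remainder.

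Give each group an index $j>d/2$ that has not been used before and at which all its members vanish. This is possible because at most $kd/N+kN<d/2$ indices are ever excluded. Apply Lemma 9 to each group.

The resulting values of $b$ lie in at most $C_k\log(en)$ dyadic intervals, since $q_m\le n^{1/3}$. Keep the vectors from the most frequent interval, and let $B$ be the smallest of their values of $b$. They form a family $\mathcal F_{m+1}$ with

$$q_{m+1}=1728Bq_m^2\ge q_m,\qquad s_{m+1}=\frac{Bs_m}{8k},\qquad|\mathcal F_{m+1}|\ge\frac{|\mathcal F_m|}{C_kN\log(en)} .$$

As $[N\log(en)]^k\le d^{5/6}$, there is at least one group at each step $m\le k$. As $B\le3k$, the computation (5.1) gives $I_m\le C_kI_1=4C_k\nu/\ell$ for $m\le k$. So $q_m^3\ell\le cs_m^2$ at each step if $\nu$ is small. Step $k$ yields the contradiction.

For Theorem 7(a), keep $q=(\nu/\ell)^{1/(2k+1)}$ fixed and take $\Delta=q\ell$. Then $s_{m+1}\ge s_m/(C_kq)$, so $q^3\ell/s_m^2\le C_k\nu$ for $m\le k$, and the same construction applies.

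For Theorem 7(b), apply Lemma 9 once to $N$ averages of $k$ basis vectors with disjoint supports. The parameters are $m=k$, $s=1/k$, $q=(\nu/\ell)^{1/3}$ and $\Delta=q\ell$. □

One range remains. If both $\varepsilon>1/d$ and $d<[\log(en)]^{2k}$, our bounds determine the exponent of $n$ for fixed $k$, but they may differ by a factor $O(\log d)$. The lower bounds also do not cover nonlinear combinations of the reference functions.
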